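\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{A Comparison Theorem for Conditional Likelihood Ratio Tests,
and Resistant Inference without Loss of Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
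Resistant, rank and adaptive tests in the instrumental variable model are
obtained by inserting improved reduced form statistics into the conditional
likelihood ratio (CLR) test. With several weak instruments, the evidence that a
better estimator gives a better test has been numerical. We prove that it does.
For covariance matrices of Kronecker form, one CLR test is at least as powerful
as another, at every null value, alternative and instrument strength, if and
only if its covariance matrix is smaller in the Loewner order. This holds for
every level and number of instruments. We use it to obtain a Chernoff--Savage
theorem for weak instruments. When the errors are independent of the exogenous
variables, a single test has correct asymptotic size under every error
distribution, withstands any prescribed number $o(\sqrt n)$ of arbitrary
outliers, and is asymptotically at least as powerful as the classical CLR test
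and all its Mallows type versions applied to the clean data. Finally, we show
that no test can do this with order $\sqrt n$ outliers, and that no extension of
the CLR test to general covariance matrices retains the comparison property.
\end{abstract}

\noindent{\it Keywords:} Asymptotic relative efficiency; Loewner order;
Monotone power; Outlier; Robust test; Weak instrument.

\section{Introduction}

Inference on a causal effect by instrumental variables (IV) must often proceed
with instruments that explain little of the endogenous regressor. The AR test of
Anderson and Rubin (1949), the K test of Kleibergen (2002) and the conditional
likelihood ratio (CLR) test of Moreira (2003) keep their size in that situation.
With several instruments and homoskedastic errors the CLR test is the standard
choice, largely because of the power calculations of Andrews, Moreira and Stock
(2006).

All three tests are computed from least squares (LS) estimates, and published IV
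findings often depend on very few observations (Young, 2022). Klooster and
Zhelonkin (2024) show that the three statistics have unbounded influence
functions. They propose to insert bounded influence M-estimators of the reduced
form into the same formulas, and they derive the null distributions. In their
simulations the resulting CLR test gives up some power under normal errors and
gains power under heavy tails.

This leaves two questions. Does a more precise estimator always give a more
powerful CLR test? And must any power be given up in exchange for resistance?
With one instrument, or with strong instruments, the first question is easy,
because power is a function of one noncentrality parameter. With several weak
instruments it is a function of two, and improving the estimator can lower one
of them to zero. The critical value is also random and only implicitly defined.
For the K test the answer is negative, as we show in Example~\ref{ex:K}.

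In this article, we answer both questions. Theorem~\ref{thm:compare} shows that,
among covariance matrices of Kronecker form, the ordering of CLR tests by their
entire power functions is exactly the Loewner order. Thus an efficiency bound
for reduced form estimators becomes a power bound at every instrument strength.
The main step is an inequality for the conditional power, which we derive from
the differential equation satisfied by the critical value function.
Theorem~\ref{thm:resistant} then gives a resistant test that is asymptotically
at least as powerful as every Mallows type CLR test, including the classical
one, whatever the error distribution. In the two-sample problem, Chernoff and
Savage (1958) proved the corresponding statement for the normal scores test and
the $t$-test.

We allow $o(\sqrt n)$ observations to be replaced after the sample has been
inspected. This covers the gross-error model of Huber (1964) with contamination
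proportion $o(n^{-1/2})$. Gross errors that affect only the disturbances,
independently of the exogenous variables, may occur in any proportion.
Propositions~\ref{prop:rootn} and~\ref{prop:kron} show that neither the rate
$o(\sqrt n)$ nor the Kronecker condition can be removed by choosing another
test.

Besides Klooster and Zhelonkin (2024), the closest work is that of Andrews and
Soares (2007), who construct rank CLR tests, and Cattaneo, Crump and Jansson
(2012), who construct an adaptive CLR test for smooth error densities. The idea
of combining adaptive estimation with the CLR test is due to the latter. Their
test is nearly efficient under weak identification in the numerical sense of
Andrews, Moreira and Stock (2006); see Andrews, Marmer and Yu (2019) for
qualifications of that finding. Hillier (2009) derives exact expressions for the
power of the CLR test, and Van de Sijpe and Windmeijer (2023) examine how power
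comparisons depend on the design. We are not aware of an earlier proof that CLR
power is monotone in the precision of the estimator.

Section~\ref{sec:model} describes the model. Section~\ref{sec:inference}
contains the results, and Section~\ref{sec:examples} applies them to normal,
heavy-tailed and contaminated errors. Section~\ref{sec:conclusion} concludes.
The proofs are in the Appendix.

\section{Instrumental Variables Model}\label{sec:model}

The structural and first-stage equations are
\[
y=\beta x+\gamma_{01}+w^\top\gamma_1+u,\qquad
x=\gamma_{02}+w^\top\gamma_2+z^\top\pi+v,
\]
with scalar $y$ and $x$, instruments $z\in\R^k$ and controls $w\in\R^p$. We test
$H_0\colon\beta=\beta_0$ against $\beta\ne\beta_0$ at level $\alpha\in(0,1)$.
With $Y=(y,x)^\top$ and $r=(z^\top,w^\top)^\top$, the reduced form is
\begin{equation}\label{eq:rf}
Y=\mu+B^\top r+e .
\end{equation}
The first $k$ rows of $B$ form the matrix $(\delta,\pi)$, where
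$\delta=\beta\pi$. We write
\[
\ba=(\beta,1)^\top,\qquad \bb=(1,-\beta_0)^\top,\qquad
\theta=(\delta^\top,\pi^\top)^\top=\ba\otimes\pi .
\]

\begin{assumption}\label{ass:model}
The pairs $(r_i,e_i)$, $i=1,\dots,n$, are i.i.d., $e_i$ is independent of $r_i$,
and $Q=\Var(r)$ is finite and positive definite.
\end{assumption}

The law $F$ of $e$ is arbitrary and need not have a density or any moments. We
fix its location by requiring that both coordinates of $\arctan(e)$ have mean
zero. Let $V$ be the leading $k\times k$ block of $Q^{-1}$, and let $\vartheta$
collect $\beta$, $\pi$, $\mu$ and the remaining rows of $B$. In asymptotic
statements the laws of $r$ and $e$ are fixed, while $\vartheta$ may depend on
$n$ in any way. This includes weak instruments, strong instruments and all
intermediate cases.

Fix a sequence $m_n\ge1$ with $\eta_n=m_n/\sqrt n\to0$. A \emph{contamination
rule} $\cC$ replaces at most $m_n$ of the observations $(Y_i,r_i)$ by arbitrary
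values, and may depend on $\vartheta$ and on the whole sample. If $F_\vartheta$
is the law of one clean observation and $nt_n=o(m_n)$, then a sample from
$(1-t_n)F_\vartheta+t_nG$ is of this form with probability tending to one,
uniformly in $G$.

We write $|\cdot|$ for the Euclidean norm and $\Sigma_1\preceq\Sigma_0$ when
$\Sigma_0-\Sigma_1$ is positive semidefinite. A \emph{Kronecker matrix} is a
matrix $\Omega\otimes U$ with positive definite factors of sizes $2\times2$ and
$k\times k$.

\section{Robust Inference}\label{sec:inference}

We first define the tests and compare them in the Gaussian model that describes
their limits. We then construct the resistant test.

\subsection{The Conditional Likelihood Ratio Test}

Let $\hat\theta=(\hat\delta^\top,\hat\pi^\top)^\top$ be an estimator and
$\Sigma$ its covariance matrix, or an estimate of it. Put
\[
g=\hat\delta-\beta_0\hat\pi,\qquad D=\hat\pi-\Sigma_{\pi g}\Sigma_g^{-1}g,
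\]
where $\Sigma_g$, $\Sigma_{\pi g}$ and $\Sigma_D$ denote the (co)variances
implied by $\Sigma$. Define
\begin{gather}
AR=g^\top\Sigma_g^{-1}g,\qquad
K=\frac{(g^\top\Sigma_g^{-1}D)^2}{D^\top\Sigma_g^{-1}D},\qquad
W=D^\top\Sigma_D^{-1}D,\label{eq:stats}\\
CLR=\tfrac12\Big\{AR-W+\sqrt{(AR-W)^2+4WK}\Big\},\notag
\end{gather}
with $K=0$ if $D=0$. The test rejects when $CLR>\kappa(W)$, where $\kappa(q)$
solves
\begin{equation}\label{eq:crit}
\Pr\Big\{\frac{\chi^2_1}{\kappa(q)}+\frac{\chi^2_{k-1}}{\ell(q)}\le1\Big\}
=1-\alpha,\qquad \ell(q)=q+\kappa(q),
\end{equation}
for independent chi-squared variables. Since $CLR$ is the larger root of
$s^2-(AR-W)s-WK$, the test accepts if and only if
\begin{equation}\label{eq:ellipse}
\frac{K}{\kappa(W)}+\frac{AR-K}{\ell(W)}\le1 .
\end{equation}
This representation is known; see, e.g., Andrews (2016). By \eqref{eq:crit},
$\kappa$ is continuous, $\kappa\le\chi^2_{k,1-\alpha}$, and
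$\kappa(q)\to\chi^2_{1,1-\alpha}$ as $q\to\infty$.

\medskip\noindent{\it Remark}\ \ We weight $K$ as in Kleibergen (2005), so that
LS gives the test of Moreira (2003). Klooster and Zhelonkin (2024) use $D$ in
place of $\Sigma_g^{-1}D$. The two versions agree when $\Sigma_g$ is a multiple
of the identity. For Kronecker $\Sigma$ this can be arranged by a linear
transformation of the instruments.\medskip

Suppose that $\hat\theta\sim\mathcal N(\theta,\Sigma)$ with a known Kronecker
matrix $\Sigma$, and let $\cP(\beta,\pi;\Sigma)$ be the rejection probability.
The vectors $S=\Sigma_g^{-1/2}g$ and $T=\Sigma_D^{-1/2}D$ are independent, and
\begin{equation}\label{eq:ST}
AR=|S|^2,\qquad K=(S^\top T)^2/|T|^2,\qquad W=|T|^2 .
\end{equation}
Up to irrelevant signs, $S\sim\mathcal N(c\iota,I_k)$ and
$T\sim\mathcal N(d\iota,I_k)$ for a common unit vector $\iota$, where $c,d\ge0$
are given by
\begin{equation}\label{eq:cd}
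c^2=(\beta-\beta_0)^2\,\pi^\top\Sigma_g^{-1}\pi,\qquad
c^2+d^2=\theta^\top\Sigma^{-1}\theta .
\end{equation}
Hence $\cP(\beta,\pi;\Sigma)=\Pi(c,d)$ for a function $\Pi$ that depends only on
$k$ and $\alpha$, with $\Pi(0,d)=\alpha$. When $k=1$, $\Pi(c,d)$ equals
$\Pi_\infty(c)=\Pr\{\chi^2_1(c^2)>\chi^2_{1,1-\alpha}\}$.

A smaller $\Sigma$ raises both quantities in \eqref{eq:cd}, but it can lower
$d$. This is enough to make the K test less powerful.

\begin{example}[The K test]\label{ex:K}
Let $k\ge2$, $\beta_0=0$, $\beta=1$ and $|\pi|=s$. Take $\Sigma_0=I_{2k}$ and
$\Sigma_1=\frac14\big(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\big)\otimes
I_k\preceq\Sigma_0$. Under $\Sigma_0$ we have $(c,d)=(s,s)$, and the K test
accepts with a probability that is exponentially small in $s^2$. Under
$\Sigma_1$ we have $(c,d)=(2s,0)$. The direction of $T$ is then uniform, so
$|\iota^\top T|/|T|\le1/s$ with probability of order $1/s$. On that event the
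test accepts with probability bounded away from zero. For large $s$, the more
precise estimator therefore gives the less powerful K test.
\end{example}

\subsection{A Comparison Theorem}

The CLR test avoids this failure because of two properties of $\Pi$.

\begin{proposition}\label{prop:strength}
For $k\ge2$ and $c>0$, the function $d\mapsto\Pi(c,d)$ is strictly increasing on
$[0,\infty)$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

A larger $d$ has two effects. It aligns $T$ with the mean of $S$, which helps.
It also lengthens $T$, so that the test puts more weight on the direction of
$T$, which hurts when that direction is wrong. We prove that the first effect
dominates at every value of $T$: the conditional power increases with
$|\iota^\top T|$ when the other coordinates of $T$ are held fixed.

\begin{proposition}\label{prop:angle}
For $k\ge2$ and $\varrho>0$, the function $c\mapsto\Pi(c,\sqrt{\varrho^2-c^2})$
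is strictly increasing on $[0,\varrho]$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Together with \eqref{eq:cd}, these give our main result.

\begin{theorem}\label{thm:compare}
Let $k\ge1$ and $\alpha\in(0,1)$, and let $\Sigma_0=\Omega_0\otimes U_0$ and
$\Sigma_1=\Omega_1\otimes U_1$ be Kronecker matrices. Then
\[
\cP(\beta,\pi;\Sigma_1)\ge\cP(\beta,\pi;\Sigma_0)\ \text{ for all }
\beta_0,\beta,\pi
\quad\Longleftrightarrow\quad \Sigma_1\preceq\Sigma_0 .
\]
Suppose in addition that $k\ge2$, $U_1=U_0$, $\Omega_1\preceq\Omega_0$ and
$\Omega_1\ne\Omega_0$. Then the inequality is strict for all $\pi\ne0$ and
$\beta\ne\beta_0$, with the exception of at most one value of $\beta$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

In particular, power never falls when $\pi$ is multiplied by a factor larger
than one. The confidence sets obtained by inverting the tests are ordered too.

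\begin{corollary}\label{cor:cs}
Let $\Sigma_1\preceq\Sigma_0$ be Kronecker matrices. At every $(\beta,\pi)$, the
CLR confidence set under $\Sigma_1$ has no larger expected measure than that
under $\Sigma_0$, for any $\sigma$-finite measure on $\R$. It is also no more
likely to be unbounded.
\end{corollary}
\begin{proof}See Appendix.\end{proof}

\subsection{Mallows Type M-estimators}\label{sec:mallows}

Write $\tilde r=(1,r^\top)^\top$. A Mallows type estimator of \eqref{eq:rf}
solves $\sum_i\omega(r_i)\tilde r_i\psi(Y_i-\mu-B^\top r_i)^\top=0$, with a
scalar weight $\omega$ and a score $\psi\colon\R^2\to\R^2$. Limits of location
and scale estimates are absorbed into $\psi$. Under Assumption~\ref{ass:model}
and the usual regularity conditions, the asymptotic covariance of the resulting
estimator of $\theta$ is $\Omega_\psi\otimes V_\omega$. Here
\[
\Omega_\psi=M^{-1}\Var\{\psi(e)\}M^{-\top},\qquad M=\E\dot\psi(e),
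\]
a dot denotes the Jacobian, and $V_\omega$ is the block belonging to $z$ in
\[
(\E\omega\tilde r\tilde r^\top)^{-1}(\E\omega^2\tilde r\tilde r^\top)
(\E\omega\tilde r\tilde r^\top)^{-1}.
\]
The Gauss--Markov inequality gives $V_\omega\succeq V$.

Call a function on $\R^2$ \emph{regular} if it is Lipschitz, square integrable
under $F$, and continuously differentiable on an open set of $F$-probability
one. By a \emph{Mallows type CLR test} we mean the test computed from any
$(\check\theta,\check\Sigma)$ such that, on clean data and along every sequence
$\vartheta_n$,
\begin{equation}\label{eq:competitor}
\sqrt n(\check\theta-\theta_n)\overset{d}{\to}
\mathcal N(0,\Omega_\psi\otimes V_\omega),\qquad
n\check\Sigma\overset{p}{\to}\Omega_\psi\otimes V_\omega\succ0,
\end{equation}
for some regular $\psi$. For regression equivariant estimators it is enough to
check \eqref{eq:competitor} at one $\vartheta$. The choice $\psi(e)=e$,
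$\omega=1$ gives the classical test, and a coordinatewise Huber score gives the
proposal of Klooster and Zhelonkin (2024). The score may also be chosen with
knowledge of $F$.

\subsection{A Resistant Test without Loss of Power}\label{sec:resistant}

By Theorem~\ref{thm:compare}, we need a resistant estimator whose covariance
lies below every $\Omega_\psi\otimes V_\omega$. We use a one-step estimator with
a growing set of moment conditions, in the manner of Newey (1988); see also
Bickel (1982). All the moment functions are bounded.

Let $\phi_1$ and $\phi_2$ be the arctangents of the two coordinates. Fix a
smooth, compactly supported probability density on $\R^2$, and let
$\phi_3,\phi_4,\dots$ list its rational dilations and translations. Multiply
each of these by a positive constant so that it and its derivatives of orders
one and two are bounded by $2$. Choose integers $J=J_n\ge2$ with
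\begin{equation}\label{eq:J}
J\to\infty,\qquad J^{L}\eta_n\to0\ \text{ for every }L,
\end{equation}
for instance $J=2+\lfloor|\log\eta_n|\rfloor$. Put
$\Phi=(\phi_1,\dots,\phi_J)^\top$.

\begin{enumerate}
\item Let $(\tilde\mu,\tilde B)$ be the Mallows type estimator with
$\omega(r)=|\tilde r|^{-2}$ and $\psi=(\phi_1,\phi_2)^\top$. Let
$\hat e_i=Y_i-\tilde\mu-\tilde B^\top r_i$.
\item Let $\bar r$ be the mean of those $r_i$ with $|r_i|\le J$, and put
$\hat\rho_i=(r_i-\bar r)1\{|r_i|\le J\}$. Let $\hat C$ be $I_J/J$ plus the
sample covariance matrix of the $\Phi(\hat e_i)$, and put
\[
\hat Q=\frac1n\sum_i\hat\rho_i\hat\rho_i^\top,\qquad
\hat A=\frac1n\sum_i\dot\Phi(\hat e_i),\qquad
\hat\cI=\hat A^\top\hat C^{-1}\hat A .
\]
\item Draw a $(k+p)\times J$ matrix $\Xi$ of independent standard normal
variables, independently of the data, and set
\begin{equation}\label{eq:onestep}
\hat B=\tilde B+\hat Q^{-1}\Big\{\frac1n\sum_i\hat\rho_i\Phi(\hat e_i)^\top
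+\frac{\hat Q^{1/2}\Xi}{\sqrt{nJ}}\Big\}\hat C^{-1}\hat A\,\hat\cI^{-1}.
\end{equation}
\item Compute the CLR test from the first $k$ rows of $\hat B$ and from
$\hat\Sigma=\hat\cI^{-1}\otimes\hat V/n$, where $\hat V$ is the leading
$k\times k$ block of $\hat Q^{-1}$. Accept if any of these quantities is
undefined.
\end{enumerate}

We call this the \emph{resistant test} and denote its rejection probability by
$\cR_n(\vartheta,\cC)$. The term in $\Xi$ supplies the variance that the ridge
$I_J/J$ adds to $\hat C$. This lets us treat discrete and other irregular error
laws. The population versions of the matrices in Step 2 are
\[
A=\E\dot\Phi(e),\qquad C=\Var\{\Phi(e)\}+I_J/J,\qquad \cI_J=A^\top C^{-1}A .
\]
The next lemma rests on the variational definition of Fisher information
(Huber and Ronchetti, 2009, Chapter~4).

\begin{lemma}\label{lem:info}
The matrices $\cI_J$, $J\ge2$, are positive definite and nondecreasing, so
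$\Omega_*=\lim_J\cI_J^{-1}$ exists. If $\Omega\succ0$ satisfies
\begin{equation}\label{eq:var}
h^\top\Omega^{-1}h\le\sup_{f\ \mathrm{regular}}
\big[2\,\E\{h^\top\nabla f(e)\}-\Var\{f(e)\}\big]\quad\text{for all }h\in\R^2,
\end{equation}
then $\Omega_*\preceq\Omega$. In particular, $\Omega_*\preceq\Omega_\psi$
whenever $\psi$ is regular and $\Omega_\psi\succ0$. If $\Var(e)$ is finite and
positive definite and $F$ is not normal, then $\Omega_*\ne\Var(e)$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:resistant}
Under Assumption~\ref{ass:model} and \eqref{eq:J}, the following hold for every
error law $F$.
\begin{enumerate}
\item[(i)] $\sup_{\vartheta,\cC}|\cR_n(\vartheta,\cC)-
\cP(\beta,\pi;\cI_J^{-1}\otimes V/n)|\to0$. In particular, the null rejection
probability tends to $\alpha$ uniformly in $\pi$ and $\cC$.
\item[(ii)] For every positive definite $\Omega\succeq\Omega_*$,
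\[
\liminf_{n\to\infty}\ \inf_{\vartheta,\cC}\
\{\cR_n(\vartheta,\cC)-\cP(\beta,\pi;\Omega\otimes V/n)\}\ge0 .
\]
\item[(iii)] If $\check\cR_n(\vartheta)$ is the rejection probability of any
Mallows type CLR test on the clean data, then
\[
\liminf_{n\to\infty}\ \inf_{\vartheta,\cC}\
\{\cR_n(\vartheta,\cC)-\check\cR_n(\vartheta)\}\ge0 .
\]
\item[(iv)] Let $k\ge2$, and let $F$ be nonnormal with a finite, positive
definite covariance matrix. Let $\pi=\pi_0/\sqrt n$ with $\pi_0\ne0$, and let
$\check\cR_n$ refer to the classical CLR test. Then
$\liminf_n\inf_{\cC}\{\cR_n(\vartheta,\cC)-\check\cR_n(\vartheta)\}>0$ at every
fixed $\beta\ne\beta_0$, with at most one exception.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Thus a researcher who could restore every corrupted observation, and who chose
the score knowing $F$, would asymptotically obtain no more power from a Mallows
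type CLR test at any alternative.

\subsection{Sharpness}

The first limit concerns the number of outliers. It follows from a contiguity
argument of the kind used in the theory of shrinking neighborhoods (Rieder,
1994).

\begin{proposition}\label{prop:rootn}
Let Assumption~\ref{ass:model} hold with $F$ a nondegenerate normal law, and fix
a null parameter $\vartheta$ with $\pi\ne0$. Consider any sequence of tests
that, on clean data, has asymptotic level $\alpha$ and is asymptotically at
least as powerful as the classical CLR test along every sequence of
alternatives. For every $\tau>0$ and $\varepsilon>0$ there is a distribution $G$
such that, under $(1-\tau/\sqrt n)F_\vartheta+(\tau/\sqrt n)G$, these tests
reject with probability at least $1-\varepsilon$ for all large $n$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

The second limit concerns general covariance matrices, which arise under
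heteroskedasticity. Andrews (2016), Moreira and Ridder (2017) and Moreira,
Ridder and Sharifvaghefi (2026) show that tests built from \eqref{eq:stats} can
then have low power, and they recommend other extensions of the CLR test. The
next result applies to all tests.

\begin{proposition}\label{prop:kron}
Let $k\ge2$ and $\varepsilon>0$. There are a positive definite matrix $\Sigma$,
Kronecker matrices $\Sigma_1,\Sigma_2\succeq\Sigma$ and an alternative
$(\beta^*,\pi^*)$ with $\cP(\beta^*,\pi^*;\Sigma_1)\ge1-\varepsilon$, such that
the following holds. Every level $\alpha$ test based on
$\hat\theta\sim\mathcal N(\theta,\Sigma)$ whose power is everywhere at least
$\cP(\beta,\pi;\Sigma_2)$ has power at most $\alpha+\varepsilon$ at
$(\beta^*,\pi^*)$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Consequently, no family of level $\alpha$ tests can coincide with the CLR test
at Kronecker matrices and have power that is monotone in the Loewner order on
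all covariance matrices.

\section{Efficiency Examples}\label{sec:examples}

The comparisons in this section are asymptotic. Each holds for all $k$ and
$\alpha$, and uniformly in $\beta$ and $\pi$. Let $\psi_H$ be the Huber function
with corner $1.345$, let $Z$ be standard normal, and put
$P_H=\Pr(|Z|\le1.345)\approx0.821$.

\begin{example}[The cost of the Huber score at the normal model]
Klooster and Zhelonkin (2024) apply $\psi_H$ to each equation, with leverage
weights that tend to one on clean data. Scale the normal errors to have unit
variances, correlation $\rho$ and covariance matrix $\Omega$. Let $h_j$ be the
coefficients of $\psi_H$ in the orthonormal Hermite basis. Only odd $j$ occur,
$h_1=P_H$, and $\sum_j jh_j^2=\E\psi_H'(Z)^2=P_H$. Both $\Omega$ and
$\Omega_\psi$ have eigenvectors $(1,\pm1)^\top$, with eigenvalues $1\pm\rho$ and
$P_H^{-2}\sum_jh_j^2(1\pm\rho^j)$, respectively. Since
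$0\le1\pm\rho^j\le j(1\pm\rho)$ for odd $j$,
\[
\Omega\preceq\Omega_\psi\preceq\Omega/P_H .
\]
By Theorem~\ref{thm:compare}, the power of the Huber CLR test with $n$
observations lies between the powers of the classical test with $P_Hn$ and with
$n$ observations. One of the eigenvalue ratios tends to $1/P_H$ as $|\rho|\to1$.
By the converse part of the theorem, $P_H$ is therefore the best constant valid
for all $\rho$ and $\beta_0$. The guaranteed efficiency is $82\%$, compared with
the familiar $95\%$ for one equation.
\end{example}

\begin{example}[Heavy tails]
Let $e$ be bivariate $t(3)$ with scatter matrix $\Psi$, so that
$\Var(e)=3\Psi$. The likelihood score is regular and has
$\Omega_\psi=\frac75\Psi$. By Theorem~\ref{thm:resistant}(ii), the resistant
test with $n$ observations is at least as powerful as the classical test with
$15n/7$ observations.
\end{example}

\begin{example}[A fixed proportion of gross errors]
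Up to a translation, let $F=(1-t)\mathcal N(0,\Omega_0)+tG$ with $G$ arbitrary.
For $h^\top\Omega_0^{-1}h=1$, take $f$ in \eqref{eq:var} to be the best multiple
of $\psi_H(h^\top\Omega_0^{-1}e)$. If $G$ puts mass on the corners, move them
slightly and pass to the limit. As in Huber (1964), the supremum is at least
\[
I_t=\frac{(1-t)^2P_H^2}{(1-t)\E\psi_H(Z)^2+1.345^2\,t}.
\]
Hence $\Omega_*\preceq\Omega_0/I_t$. For $t=0.05$ we have $I_t>0.79$. Whatever
$G$ is, the resistant test is then at least as powerful as the classical test
with $0.79n$ observations that contain no gross errors.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For Kronecker covariance matrices, ranking CLR tests by power is the same as
ranking the underlying estimators by precision, at every instrument strength.
As a consequence, resistance to $o(\sqrt n)$ arbitrary outliers costs no
asymptotic power, and it can be combined with a strict gain under nonnormal
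errors. Theorem~\ref{thm:compare} is exact in the Gaussian model.
Theorem~\ref{thm:resistant} is asymptotic, with a fixed number of instruments
and errors independent of the exogenous variables. We do not claim that its
convergence is uniform in $F$, and we have not studied the choice of $J$ in
finite samples. Both theorems concern one endogenous regressor.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:strength}}

{\it Step 1: identities for central chi-squared variables.} For $a>0$ let
$f_a(x)=x^{a-1}e^{-x/2}/\{2^a\Gamma(a)\}$ be the $\chi^2_{2a}$ density. We use
\begin{equation}\label{eq:gamma}
\begin{gathered}
xf_a(x)=2af_{a+1}(x),\qquad 2f_{a+1}'=f_a-f_{a+1},\\
\Pr(\chi^2_{2a}\le x)-\Pr(\chi^2_{2a+2}\le x)=2f_{a+1}(x).
\end{gathered}
\end{equation}
For $a,b,\kappa,\ell>0$ and $q=\ell-\kappa$, define
\[
H_{a,b}=\Pr\Big(\frac{\chi^2_{2a}}{\kappa}+\frac{\chi^2_{2b}}{\ell}\le1\Big),
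\qquad I_{a,b}=\int_0^1f_a(\kappa s)f_b\{\ell(1-s)\}\,\dd s .
\]
Let $\E_{a,b}$ denote expectation under the density on $(0,1)$ proportional to
the last integrand, that is, to $s^{a-1}(1-s)^{b-1}e^{qs/2}$. Put
\[
R_{a,b}=\E_{a,b}(1-s)/\E_{a,b}(s).
\]
We have
$H_{a,b}=\ell\int_0^1\Pr(\chi^2_{2a}\le\kappa s)f_b\{\ell(1-s)\}\,\dd s$, and a
symmetric formula with the two variables exchanged. With \eqref{eq:gamma}, these
give
\begin{gather}
\partial_\kappa H_{a,b}=\frac{2a\ell}{\kappa}I_{a+1,b},\qquad
\partial_\ell H_{a,b}=\frac{2b\kappa}{\ell}I_{a,b+1}
=\frac{\kappa}{\ell}R_{a,b}\,\partial_\kappa H_{a,b},\label{eq:partials}\\
H_{a,b}-H_{a+1,b}=2\ell I_{a+1,b},\qquad
H_{a,b}-H_{a,b+1}=2\kappa I_{a,b+1}.\label{eq:diffs}
\end{gather}
In particular, $0<\partial_\kappa H_{a,b}\le a/\kappa$ and
$0<\partial_\ell H_{a,b}\le b/\ell$.

The function $f_{a+1}(\kappa s)f_{b+1}\{\ell(1-s)\}$ vanishes at $s=0$ and
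$s=1$. Integrating its derivative gives
$\kappa(I_{a,b+1}-I_{a+1,b+1})=\ell(I_{a+1,b}-I_{a+1,b+1})$. By
\eqref{eq:diffs},
\begin{equation}\label{eq:swap}
H_{a+1,b}-H_{a,b+1}=-2qI_{a+1,b+1}.
\end{equation}
The sign in \eqref{eq:swap} is related to the inequalities for rotated ellipses
of Mathew and Nordstr\"om (1997). We need the exact value.

{\it Step 2: an inequality for $R$.} Let $a_0=1/2$, $b_0=(k-1)/2$ and
$R_0=R_{a_0,b_0}$. For integers $i,j\ge0$, write $a=a_0+i$ and $b=b_0+j$. We
claim that
\begin{equation}\label{eq:key}
a(R_{a,b}-R_0)\le j .
\end{equation}
The law of $s$ increases with $a$ and decreases with $b$ in the likelihood ratio
order. Hence $R_{a,b_0}\le R_0$. Integrating the derivative of
$s^a(1-s)^be^{qs/2}$ over $(0,1)$ gives
$a\E_{a,b}(1-s)-b\E_{a,b}(s)+\frac q2\E_{a,b}\{s(1-s)\}=0$. Dividing by
$\E_{a,b}(s)$,
\[
aR_{a,b}=b-\frac q2\,\E_{a+1,b}(1-s).
\]
The last expectation increases with $b$. For $q\ge0$ we obtain
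$aR_{a,b}\le aR_{a,b_0}+j\le aR_0+j$, which is \eqref{eq:key}.

{\it Step 3: the critical value.} From now on $\kappa=\kappa(q)$ and
$\ell=\ell(q)$, so that $H_{a_0,b_0}=1-\alpha$ for all $q$. By
\eqref{eq:partials} and the implicit function theorem, $\kappa$ is continuously
differentiable and $\kappa'=-\ell'\kappa R_0/\ell$. Since $\ell'=1+\kappa'$,
\begin{equation}\label{eq:ell}
\ell'=(1+\kappa R_0/\ell)^{-1}\in(0,1).
\end{equation}
Using \eqref{eq:partials} again,
\begin{equation}\label{eq:total}
\frac{\dd H_{a,b}}{\dd q}
=\partial_\kappa H_{a,b}\Big(\kappa'+\ell'\frac\kappa\ell R_{a,b}\Big)
=2\ell'a(R_{a,b}-R_0)I_{a+1,b}.
\end{equation}

{\it Step 4: the conditional acceptance probability.} Rotate so that $\iota$ is
the first coordinate vector. Let $h=T_2^2+\dots+T_k^2$, which is positive almost
surely, and let $q=W=T_1^2+h$. Given $T$, the variables $K$ and $AR-K$ are
independent noncentral chi-squared variables with $1$ and $k-1$ degrees of
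freedom and noncentralities
\[
\nu_1=c^2(1-h/q),\qquad \nu_2=c^2h/q .
\]
Let $p_i$ and $\bar p_j$ be the Poisson probabilities with means $\nu_1/2$ and
$\nu_2/2$. By \eqref{eq:ellipse}, the conditional acceptance probability is
\[
\mathcal A(q,h)=\sum_{i,j\ge0}p_i\bar p_jH_{a,b}.
\]
Fix $h$ and differentiate in $q>h$. The bounds following \eqref{eq:diffs}
justify differentiation term by term. Since
$\dd\nu_1/\dd q=-\dd\nu_2/\dd q=\nu_2/q$, the Poisson weights contribute
\[
\frac{\nu_2}{2q}\sum_{i,j}p_i\bar p_j(H_{a+1,b}-H_{a,b+1})
=-\nu_2\sum_{i,j}p_i\bar p_jI_{a+1,b+1}
=-2\sum_{i,j}p_i\bar p_j\,jI_{a+1,b}.
\]
Here we used \eqref{eq:swap} and then $\nu_2\bar p_j=2(j+1)\bar p_{j+1}$. Adding
the contribution of \eqref{eq:total},
\[
\frac{\partial\mathcal A}{\partial q}
=-2\sum_{i,j}p_i\bar p_jI_{a+1,b}\{j-\ell'a(R_{a,b}-R_0)\}
\le-2(1-\ell')\sum_{i,j}p_i\bar p_j\,jI_{a+1,b}<0,
\]
by \eqref{eq:key}, \eqref{eq:ell} and $\nu_2>0$.

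Finally, $1-\Pi(c,d)=\E\mathcal A(T_1^2+h,h)$. The law of $h$ does not depend on
$d$. The variable $T_1^2\sim\chi_1^2(d^2)$ is independent of $h$ and strictly
stochastically increasing in $d$. The result follows.\qed

\subsection*{Proof of Proposition~\ref{prop:angle}}

We use the invariant likelihood of Andrews, Moreira and Stock (2006), the
angular parametrization of Chamberlain (2007), and the monotonicity of $\ell$,
which Mikusheva (2010) used to invert the CLR test.

Let $X=(S,T)\in\R^{k\times2}$ and
$\xi=(c,d)^\top=\varrho(\sin\tau,\cos\tau)^\top$ with $0\le\tau\le90^\circ$. The
test depends only on $X^\top X$, so we may average $\iota$ over the unit sphere.
The density of $X$ relative to a standard normal matrix is then
$e^{-\varrho^2/2}L(|X\xi|^2)$, where $L(s)=\E\cosh(\sqrt s\,\iota_1)$ is
strictly increasing and $\iota_1$ is the first coordinate of $\iota$.

Let $\lambda_1>\lambda_2$ be the eigenvalues of $X^\top X$, and let
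$(\sin\zeta,\cos\zeta)^\top$ be its leading eigenvector, with
$|\zeta|\le90^\circ$. For a standard normal matrix, rotation invariance shows
that $\zeta$ is uniform and independent of the eigenvalues. Moreover,
\[
|X\xi|^2=\varrho^2\{\lambda_2+(\lambda_1-\lambda_2)\cos^2(\zeta-\tau)\},\qquad
W=\lambda_2+(\lambda_1-\lambda_2)\cos^2\zeta .
\]
By \eqref{eq:ST}, $CLR=\lambda_1-W$, so the test accepts if and only if
$\lambda_1\le\ell(W)$. By \eqref{eq:ell}, this is the event $|\zeta|\le\zeta_0$
for some $\zeta_0=\zeta_0(\lambda_1,\lambda_2)\in(0,90^\circ]$.

The acceptance probability is therefore an average, over a law of the
eigenvalues that is free of $\tau$, of integrals
$\int_{-\zeta_0}^{\zeta_0}L_\lambda\{\cos^2(\zeta-\tau)\}\,\dd\zeta$ with
$L_\lambda$ strictly increasing. The derivative of such an integral in $\tau$ is
\[
L_\lambda\{\cos^2(\zeta_0+\tau)\}-L_\lambda\{\cos^2(\zeta_0-\tau)\}.
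\]
It is nonpositive, because
$\cos^2(\zeta_0-\tau)-\cos^2(\zeta_0+\tau)=\sin2\zeta_0\sin2\tau$. For
$0<\tau<90^\circ$ it is negative when $\zeta_0<90^\circ$. That happens on the
event $\lambda_1>\ell(\lambda_2)$, which has positive probability.\qed

\subsection*{An Approximation Lemma}

\begin{lemma}\label{lem:approx}
The function $\Pi$ extends continuously to $[0,\infty]^2$, with
$\Pi(c,\infty)=\Pi_\infty(c)$ for finite $c$ and $\Pi(\infty,d)=1$. Further, let
$(\beta_n,\pi_n)$ be any sequence and let $\Sigma_n$ be Kronecker matrices with
\[
\Sigma_n^{-1/2}(\hat\theta-\theta_n)\overset{d}{\to}\mathcal N(0,I_{2k}),\qquad
\Sigma_n^{-1/2}\hat\Sigma\Sigma_n^{-1/2}\overset{p}{\to}I_{2k}.
\]
Then the CLR test computed from $(\hat\theta,\hat\Sigma)$ rejects with
probability $\cP(\beta_n,\pi_n;\Sigma_n)+o(1)$.
\end{lemma}

\begin{proof}
Compute $S$, $T$, $c_n$, $d_n$ and $\iota_n$ using $\Sigma_n$. The vector
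$(S-c_n\iota_n,T-d_n\iota_n)$ is an orthogonal transformation of
$\Sigma_n^{-1/2}(\hat\theta-\theta_n)$, so it is asymptotically standard normal.

The statistics \eqref{eq:stats} do not change when $(g,\hat\pi)$ is replaced by
$(s_1Mg,M(s_2\hat\pi+s_3g))$, with $M$ invertible and $s_1s_2\ne0$, and the
covariance matrix is transformed accordingly. Because $\Sigma_n$ is Kronecker,
$(S,T)$ is of this form, and the transformed $\hat\Sigma$ is $I_{2k}+o_p(1)$. In
these coordinates let $\hat S=\hat\Sigma_g^{-1/2}S$, and let $\hat T$ be the
positive multiple of $\hat\Sigma_g^{-1/2}D$ with squared length $W$. The
feasible statistics are given by \eqref{eq:ST} with $(\hat S,\hat T)$ in place
of $(S,T)$, and
\[
\hat S=S+o_p(|S|),\qquad \hat T=T+o_p(|S|+|T|).
\]
Pass to a subsequence on which $\iota_n\to\iota$ and
$(c_n,d_n)\to(c,d)\in[0,\infty]^2$.

If $c$ and $d$ are finite, the rejection probability tends to $\Pi(c,d)$,
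because equality in \eqref{eq:ellipse} has probability zero in the limit. If
$c<\infty=d$, then $W\to\infty$ and $\hat T/|\hat T|\to\iota$ in probability,
while $AR=O_p(1)$. By \eqref{eq:ellipse} the limit is $\Pi_\infty(c)$.

Let $c=\infty$. Acceptance implies both $K\le\chi^2_{k,1-\alpha}$ and
$AR-W\le\chi^2_{k,1-\alpha}$. Along indices with $d_n\le c_n/2$ we have
$AR-W\to\infty$ in probability. Along the other indices, $\hat S/c_n$ and
$\hat T/d_n$ tend to $\iota$, so $K\to\infty$ in probability. The limit is
therefore one.

These limits depend only on $(c,d)$, and they also apply to an exactly normal
$\hat\theta$ with $\hat\Sigma=\Sigma_n$. Both assertions follow.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:compare}}

Let $(c_j,d_j)$ belong to $\Sigma_j$, and put $\varrho_j^2=c_j^2+d_j^2$. Suppose
that $\Sigma_1\preceq\Sigma_0$. By \eqref{eq:cd}, $c_1\ge c_0$ and
$\varrho_1\ge\varrho_0$. This settles the case $k=1$. If $c_0=0$, then $c_1=0$
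and both rejection probabilities equal $\alpha$. In the remaining case,
Propositions~\ref{prop:strength} and~\ref{prop:angle} give
\[
\Pi(c_0,d_0)\le\Pi\Big(c_0,\sqrt{\varrho_1^2-c_0^2}\Big)\le\Pi(c_1,d_1),
\]
and the first inequality is strict when $\varrho_1>\varrho_0$. If $U_1=U_0$,
then
\[
\varrho_1^2-\varrho_0^2=(\pi^\top U_0^{-1}\pi)\,
\ba^\top(\Omega_1^{-1}-\Omega_0^{-1})\ba .
\]
The kernel of a nonzero positive semidefinite $2\times2$ matrix contains at most
one vector of the form $(\beta,1)^\top$. This proves the statement on
strictness.

Conversely, suppose that the powers are ordered. Take $\pi=N\pi_0$ with
$\pi_0\ne0$ and $\beta=\beta_0+1/N$, and let $N\to\infty$. Then $d_j\to\infty$,
while $c_j^2=\pi_0^\top U_j^{-1}\pi_0/(\bb^\top\Omega_j\bb)$ is constant. Since
$\Pi_\infty$ is strictly increasing, Lemma~\ref{lem:approx} gives $c_1\ge c_0$.
As $\pi_0$ is arbitrary,
$(\bb^\top\Omega_1\bb)U_1\preceq(\bb^\top\Omega_0\bb)U_0$ for every $\beta_0$.
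Let $s=\sup_{\beta_0}\bb^\top\Omega_1\bb/\bb^\top\Omega_0\bb$. Then
$\Omega_1\preceq s\Omega_0$ and $sU_1\preceq U_0$, so
$\Sigma_1\preceq\Sigma_0$.\qed

\subsection*{Proof of Corollary~\ref{cor:cs}}

The expected measure is the integral over $\beta_0$ of the acceptance
probability, so the first claim follows from Theorem~\ref{thm:compare}. For
$\Sigma=\Omega\otimes U$ we can write
$(S,T)=U^{-1/2}(\hat\delta,\hat\pi)\Omega^{-1/2}O(\beta_0)$, where $O(\beta_0)$
is orthogonal. Up to the signs of its columns, $O(\beta_0)$ has a single limit
as $|\beta_0|\to\infty$. At this limit, equality in \eqref{eq:ellipse} has
probability zero. The probability of an unbounded set is thus the limit of the
acceptance probability as $|\beta_0|\to\infty$, as in Andrews, Marmer and Yu
(2019). Theorem~\ref{thm:compare} applies again.\qed

\subsection*{Proof of Lemma~\ref{lem:info}}

Write $\Gamma_h(f)$ for the bracket in \eqref{eq:var}. Maximizing a quadratic
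gives
\[
h^\top\cI_Jh=\max_{\gamma\in\R^J}\{\Gamma_h(\gamma^\top\Phi)-|\gamma|^2/J\}.
\]
Hence $\cI_J$ is nondecreasing, and $\lim_Jh^\top\cI_Jh\ge\Gamma_h(f)$ for every
finite linear combination $f$ of the $\phi_j$. For $J=2$ the matrix $A$ is
diagonal with positive entries, so $\cI_2\succ0$.

We extend the lower bound to every regular $f$ by three approximations. First,
multiply $f$ by $\chi(\cdot/N)$ and let $N\to\infty$, where $\chi$ is a smooth,
compactly supported cutoff equal to one near the origin. The products converge
in $L^2(F)$. Their gradients converge $F$-almost everywhere, and they are
uniformly bounded because $f$ is Lipschitz. Second, convolve with the fixed
density at rational scales tending to zero. The convolutions converge uniformly,
and their gradients converge boundedly on the open set where $f$ is continuously
differentiable. Third, approximate each convolution, uniformly together with its
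gradient, by Riemann sums over rational points. These sums are linear
combinations of the $\phi_j$. In each step $\Gamma_h$ converges, so
\begin{equation}\label{eq:lower}
\lim_Jh^\top\cI_Jh\ge\Gamma_h(f)\quad\text{for all regular }f .
\end{equation}

Suppose that \eqref{eq:var} holds, and let $0<\varepsilon<1$. The open sets
$\{h\colon h^\top\cI_Jh>(1-\varepsilon)h^\top\Omega^{-1}h\}$ increase with $J$
and cover the unit circle, so one of them contains it. Hence
$\Omega_*\preceq\Omega/(1-\varepsilon)$ for every such $\varepsilon$, and
$\Omega_*\preceq\Omega$. For $\Omega=\Omega_\psi$, condition \eqref{eq:var}
holds because $f=h^\top M^\top[\Var\{\psi(e)\}]^{-1}\psi$ has
$\Gamma_h(f)=h^\top\Omega_\psi^{-1}h$.

Finally, suppose that $\Omega_*=\Var(e)=\Omega\succ0$. The function
$f_h(e)=h^\top\Omega^{-1}e$ attains equality in \eqref{eq:lower}. Thus
$s\mapsto\Gamma_h(f_h+sf)$ is maximal at zero for every regular $f$ and every
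$h$. This gives $\Omega\,\E\nabla f(e)=\E\{(e-\E e)f(e)\}$. Taking sines and
cosines for $f$ shows that the characteristic function $\varphi$ of $e-\E e$
satisfies $\nabla\varphi(x)=-\Omega x\,\varphi(x)$. Hence $F$ is normal.\qed

\subsection*{Proof of Theorem~\ref{thm:resistant}}

{\it Part (i).} It is enough to check the conditions of Lemma~\ref{lem:approx},
with $\Sigma_n=\cI_J^{-1}\otimes V/n$, along arbitrary sequences $\vartheta_n$
and $\cC_n$. We write $\tO(x_n)$ for a term that is $O_p(J^Lx_n)$ for some
constant $L$. By \eqref{eq:J}, both $\tO(\eta_n)$ and $\tO(n^{-1/2})$ are
$o_p(1)$.

{\it The initial estimator.} In each equation, Step 1 minimizes a convex
function, which we normalize by $1/n$. The summands of its gradient are bounded
by $2$. At the true coefficients they have mean zero before contamination, so
the gradient there is $O_p(n^{-1/2})+O(m_n/n)=O_p(n^{-1/2})$. On the unit ball
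around the true coefficients, the Hessian is bounded below by
\[
\frac1n\sum_{i\ \mathrm{not\ replaced}}
\frac{\tilde r_i\tilde r_i^\top}{|\tilde r_i|^2\{1+(|e_i|+|\tilde r_i|)^2\}} .
\]
These summands are bounded by one and $m_n/n\to0$, so this matrix has a positive
definite probability limit. By convexity, $\Delta_0=\tilde\mu-\mu$ and
$\Delta=\tilde B-B$ are $O_p(n^{-1/2})$.

{\it The matrices in Step 2.} The averages defining $\bar r$, $\hat Q$, $\hat A$
and $\hat C$, and the average in \eqref{eq:onestep}, have summands bounded by a
power of $J$. Restoring the replaced observations in any of them, with the
estimates inside the summands held fixed, changes it by $\tO(m_n/n)$. After
restoration, $\hat e_i=e_i-\Delta_0-\Delta^\top r_i$ for all $i$, so
$n^{-1}\sum_i|\hat e_i-e_i|=O_p(n^{-1/2})$.

For the original observations put
\[
r_{(J)}=\E(r\mid|r|\le J),\qquad \rho_i=(r_i-r_{(J)})1\{|r_i|\le J\},\qquad
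Q_J=\E\rho\rho^\top=\E\rho r^\top .
\]
Then $\E\rho=0$ and $Q_J\to Q$. The derivative bounds on the $\phi_j$ and
Chebyshev's inequality show that $\bar r-r_{(J)}$, $\hat Q-Q_J$, $\hat A-A$ and
$\hat C-C$ are all $\tO(n^{-1/2})$. The operator norms of $C^{-1}$ and
$\hat C^{-1}$ are at most $J$, and $\cI_J^{-1}\preceq\cI_2^{-1}$. Therefore
$\hat C^{-1}$, $\hat\cI^{-1}$, $\hat Q^{-1}$ and $\hat Q^{1/2}$ also differ from
their population versions by $\tO(n^{-1/2})$. Since $\cI_J=\tO(1)$, the
condition on $\hat\Sigma$ in Lemma~\ref{lem:approx} holds.

{\it The update.} Since $\sum_i\hat\rho_i=0$, we may replace $\Phi$ in
\eqref{eq:onestep} by $\bar\Phi=\Phi-\E\Phi(e)$. We then restore the
observations, at a cost of $\tO(m_n/n)$. Next we replace $\bar r$ by $r_{(J)}$.
The cost of this is
\[
(\bar r-r_{(J)})\,\frac1n\sum_i1\{|r_i|\le J\}\bar\Phi(\hat e_i)^\top=\tO(1/n),
\]
because $1\{|r|\le J\}\bar\Phi(e)$ has mean zero by independence. A Taylor
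expansion, in which only indices with $|r_i|\le J$ occur, gives
\begin{align*}
\frac1n\sum_i\rho_i\bar\Phi(\hat e_i)^\top
&=\frac1n\sum_i\rho_i\bar\Phi(e_i)^\top
-\frac1n\sum_i\rho_i(\Delta_0^\top+r_i^\top\Delta)\dot\Phi(e_i)^\top+\tO(1/n)\\
&=\frac1n\sum_i\rho_i\bar\Phi(e_i)^\top-Q_J\Delta A^\top+\tO(1/n).
\end{align*}
The second equality applies Chebyshev's inequality to the coefficients of
$\Delta_0$ and $\Delta$, and uses independence and $\E\rho=0$. The expression in
braces in \eqref{eq:onestep} is thus $N_n-Q_J\Delta A^\top+\tO(m_n/n)$, where
\[
N_n=\frac1n\sum_i\rho_i\bar\Phi(e_i)^\top+\frac{Q_J^{1/2}\Xi}{\sqrt{nJ}} .
\]
The vectorization of $N_n$ has mean zero and covariance matrix $C\otimes Q_J/n$,
so $N_n=\tO(n^{-1/2})$. Replacing the remaining matrices in \eqref{eq:onestep}
by their population versions costs $\tO(1/n)$. The terms in $\Delta$ then
cancel, because $A^\top C^{-1}A=\cI_J$. We obtain
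\[
\sqrt n\,Q_J^{1/2}(\hat B-B)\cI_J^{1/2}
=\sqrt n\,Q_J^{-1/2}N_nC^{-1}A\,\cI_J^{-1/2}+\tO(\eta_n).
\]
The leading term has fixed dimension and identity covariance matrix. It is the
sum of a centered normal matrix and of $n$ centered matrices, all independent,
each of the latter bounded by $O(J^L/\sqrt n)=o(1)$. By the Lindeberg theorem it
is asymptotically standard normal. Using $Q_J\to Q$ and taking the first $k$
rows of $\hat B-B$ verifies the condition on $\hat\theta$ in
Lemma~\ref{lem:approx}.

{\it Part (ii).} Since $\cI_J^{-1}\to\Omega_*\preceq\Omega$ and $\Omega\succ0$,
there are $s_n\to1$ with $\cI_J^{-1}\preceq s_n^{-2}\Omega$. Let $(c,d)$ belong
to $\Omega\otimes V/n$. Theorem~\ref{thm:compare} gives
\[
\cP(\beta,\pi;\cI_J^{-1}\otimes V/n)\ge\Pi(s_nc,s_nd).
\]
Because $\Pi$ is continuous on the compact space $[0,\infty]^2$, we have
$\sup_{c,d}|\Pi(s_nc,s_nd)-\Pi(c,d)|\to0$. Now apply part (i).

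{\it Part (iii).} By \eqref{eq:competitor} and Lemma~\ref{lem:approx},
$\check\cR_n(\vartheta)=\cP(\beta,\pi;\Omega_\psi\otimes V_\omega/n)+o(1)$
uniformly in $\vartheta$. By Theorem~\ref{thm:compare}, the leading term is at
most $\cP(\beta,\pi;\Omega_\psi\otimes V/n)$. Lemma~\ref{lem:info} allows us to
apply part (ii) with $\Omega=\Omega_\psi$.

{\it Part (iv).} Let $\Omega_0=\Var(e)$ and $\Omega_1=(\Omega_0+\Omega_*)/2$. By
Lemma~\ref{lem:info}, $\Omega_1$ is positive definite,
$\Omega_*\preceq\Omega_1\preceq\Omega_0$ and $\Omega_1\ne\Omega_0$. The power of
the classical test tends to $\cP(\beta,\pi_0;\Omega_0\otimes V)$. By part (ii),
the lower limit of $\inf_\cC\cR_n$ is at least
$\cP(\beta,\pi_0;\Omega_1\otimes V)$. The strict part of
Theorem~\ref{thm:compare} completes the proof.\qed

\subsection*{A Consequence of the Neyman--Pearson Lemma}

\begin{lemma}\label{lem:np}
Let $P_n'\ll P_n$ be probability measures. Suppose that, under $P_n$,
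\[
L_n=\dd P_n'/\dd P_n=e^{-1/2}\cosh Z_n+o_p(1),\qquad
Z_n\overset{d}{\to}\mathcal N(0,1).
\]
If tests $\varphi_n$ satisfy $\limsup P_n\varphi_n\le\alpha$ and
$\liminf P_n'\varphi_n\ge\Pi_\infty(1)$, then
$\varphi_n-1\{Z_n^2>\chi^2_{1,1-\alpha}\}\to0$ in $P_n$-probability.
\end{lemma}

\begin{proof}
Let $s=e^{-1/2}\cosh\{(\chi^2_{1,1-\alpha})^{1/2}\}$ and
$\varphi_n^*=1\{L_n>s\}$. The limit law of $L_n$ has mean one, so $L_n$ is
uniformly integrable. Hence $P_n\varphi_n^*\to\alpha$ and
$P_n'\varphi_n^*\to\Pi_\infty(1)$. It follows that
\[
P_n(|\varphi_n^*-\varphi_n|\,|L_n-s|)
=P_n\{(\varphi_n^*-\varphi_n)(L_n-s)\}\le o(1).
\]
The limit law of $L_n$ has no atom at $s$. Therefore both $\varphi_n$ and
$1\{Z_n^2>\chi^2_{1,1-\alpha}\}$ differ from $\varphi_n^*$ by $o_p(1)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:rootn}}

Let $F=\mathcal N(0,\Omega)$ and $\sigma^2=\bb^\top\Omega\bb$. Let $\tilde z$ be
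the residual from the population regression of $z$ on $(1,w^\top)^\top$. Then
$\xi=\pi^\top\tilde z/(\pi^\top V^{-1}\pi)^{1/2}$ has mean zero and variance
one. Add $\pm n^{-1/2}\xi_i\Omega\bb/\sigma$ to the conditional mean of $Y_i$.
The new value of $\theta$ is the Kronecker product of a vector close to
$(\beta_0,1)^\top$ with $\pi$. For large $n$ this defines two alternatives in
the model. At both, the classical test has $c=1$ and $d\to\infty$, so its power
tends to $\Pi_\infty(1)$.

The two log likelihood ratios relative to the null are
\[
\pm Z_n-\frac1{2n}\sum_i\xi_i^2,\qquad
Z_n=\frac1{\sqrt n}\sum_i\zeta_i,\qquad \zeta_i=\xi_i\bb^\top e_i/\sigma .
\]
Apply Lemma~\ref{lem:np} with $P_n'$ the equal mixture of the two alternatives.
Under the null, the given tests equal $1\{Z_n^2>\chi^2_{1,1-\alpha}\}+o_p(1)$.

The variable $\zeta$ is unbounded above. Let $G$ be $F_\vartheta$ conditioned on
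$\zeta>N$. Then $\dd G/\dd F_\vartheta$ is bounded, so the law of the
contaminated sample has bounded chi-squared divergence from the null law and is
contiguous to it. The approximation of the tests therefore remains valid under
contamination. There, the Lindeberg theorem gives
$Z_n\overset{d}{\to}\mathcal N(\tau\E_G\zeta,1)$, with $\E_G\zeta>N$. It remains
to choose $N$ large.\qed

\subsection*{Proof of Proposition~\ref{prop:kron}}

Replacing $\hat\delta$ by $g$ preserves the Kronecker form and the Loewner
order, so we may take $\beta_0=0$. For $N>1$ let
$\Lambda=\diag(N^{-4},1,\dots,1)\in\R^{k\times k}$, and put
\[
\Sigma=\begin{pmatrix}I_k&0\\0&\Lambda\end{pmatrix},\qquad
\Sigma_1=I_2\otimes I_k,\qquad \Sigma_2=\diag(N^4,1)\otimes\Lambda .
\]
Both $\Sigma_1$ and $\Sigma_2$ dominate $\Sigma$. Let $\mathbf e_1$ and
$\mathbf e_2$ be the first two coordinate vectors of $\R^k$. Take $\beta^*=1$
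and $\pi^*=\mathbf e_1/N+s\mathbf e_2$. Under $\Sigma_1$ this alternative has
$c\ge s$. By Lemma~\ref{lem:approx}, we can fix $s$ so that
$\cP(\beta^*,\pi^*;\Sigma_1)\ge1-\varepsilon$ for all $N$.

For each $N$, let $\varphi_N$ be any test as in the statement. View it as a
function of $X=(\hat\delta,\Lambda^{-1/2}\hat\pi-N\mathbf e_1)$, which has
identity covariance matrix. At the null point $(\beta,\pi)=(0,\mathbf e_1/N)$,
the mean of $X$ is zero. At the alternatives $(\pm N,\mathbf e_1/N)$ it is
$(\pm\mathbf e_1,0)$. Under $\Sigma_2$ these alternatives have $(c,d)=(1,N)$, so
the power of $\varphi_N$ at each is at least $\Pi(1,N)\to\Pi_\infty(1)$. By
Lemma~\ref{lem:np}, $\varphi_N-1\{X_1^2>\chi^2_{1,1-\alpha}\}\to0$ in
probability when $X$ is standard normal.

At $(\beta^*,\pi^*)$ the mean of $X$ is
$(\mathbf e_1/N+s\mathbf e_2,\,s\mathbf e_2)$. It is bounded in $N$, so by
contiguity the same convergence holds there. Since $X_1\sim\mathcal N(1/N,1)$,
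the power of $\varphi_N$ at $(\beta^*,\pi^*)$ tends to $\alpha$. The tests
$\varphi_N$ were arbitrary, so the assertion holds for all large $N$.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Anderson, T. W. and Rubin, H. (1949). Estimation of the
parameters of a single equation in a complete system of stochastic equations.
{\it Annals of Mathematical Statistics}, 20, 46--63.

Andrews, D. W. K., Marmer, V. and Yu, Z. (2019). On optimal inference in the
linear IV model. {\it Quantitative Economics}, 10, 457--485.

Andrews, D. W. K., Moreira, M. J. and Stock, J. H. (2006). Optimal two-sided
invariant similar tests for instrumental variables regression.
{\it Econometrica}, 74, 715--752.

Andrews, D. W. K. and Soares, G. (2007). Rank tests for instrumental variables
regression with weak instruments. {\it Econometric Theory}, 23, 1033--1082.

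Andrews, I. (2016). Conditional linear combination tests for weakly identified
models. {\it Econometrica}, 84, 2155--2182.

Bickel, P. J. (1982). On adaptive estimation. {\it Annals of Statistics}, 10,
647--671.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2012). Optimal inference for
instrumental variables regression with non-Gaussian errors. {\it Journal of
Econometrics}, 167, 1--15.

Chamberlain, G. (2007). Decision theory applied to an instrumental variables
model. {\it Econometrica}, 75, 609--652.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of
certain nonparametric test statistics. {\it Annals of Mathematical Statistics},
29, 972--994.

Hillier, G. (2009). Exact properties of the conditional likelihood ratio test in
an IV regression model. {\it Econometric Theory}, 25, 915--957.

Huber, P. J. (1964). Robust estimation of a location parameter. {\it Annals of
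Mathematical Statistics}, 35, 73--101.

Huber, P. J. and Ronchetti, E. M. (2009). {\it Robust Statistics}, 2nd ed.
Wiley.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in
instrumental variables regression. {\it Econometrica}, 70, 1781--1803.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are
identified. {\it Econometrica}, 73, 1103--1123.

Klooster, J. and Zhelonkin, M. (2024). Resistant inference in instrumental
variable models. arXiv:2403.16844.

Mathew, T. and Nordstr\"om, K. (1997). Inequalities for the probability content
of a rotated ellipse and related stochastic domination results. {\it Annals of
Applied Probability}, 7, 1106--1117.

Mikusheva, A. (2010). Robust confidence sets in the presence of weak
instruments. {\it Journal of Econometrics}, 157, 236--247.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural
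models. {\it Econometrica}, 71, 1027--1048.

Moreira, M. J. and Ridder, G. (2017). Optimal invariant tests in an instrumental
variables regression with heteroskedastic and autocorrelated errors.
arXiv:1705.00231.

Moreira, M. J., Ridder, G. and Sharifvaghefi, M. (2026). Power bounds and
efficiency loss for asymptotically optimal tests in IV regression.
arXiv:2603.21004.

Newey, W. K. (1988). Adaptive estimation of regression models via moment
restrictions. {\it Journal of Econometrics}, 38, 301--339.

Rieder, H. (1994). {\it Robust Asymptotic Statistics}. Springer.

Van de Sijpe, N. and Windmeijer, F. (2023). On the power of the conditional
likelihood ratio and related tests for weak-instrument robust inference.
{\it Journal of Econometrics}, 235, 82--104.

Young, A. (2022). Consistency without inference: Instrumental variables in
practical application. {\it European Economic Review}, 147, 104112.

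\endgroup
\end{document}
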